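# Jamming of Panier's Active Set Method for Linearly Constrained Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

Panier's active set bundle method for convex minimization is known to converge under a nondegeneracy assumption. We show that it can fail without one. For every choice of its parameters, there is a convex problem in four variables on which, for a suitable starting point and subgradient selection, it converges to a point with an arbitrarily large optimality gap. The same construction defeats slowly and regularly decreasing relaxing thresholds, as well as Rosen's relaxing rule used with bundle directions. We then determine exactly which compact convex sets can occur as the multiplier set of a nonstationary cluster point of the method.

*Key words:* Nonsmooth optimization, bundle algorithms, active set methods, jamming, degeneracy.

## 1. Introduction

Let $f:R^n\to R$ be convex, and consider the problem

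$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad \langle a_i,x\rangle\le b_i,\quad i=1,\dots,m.$$

An active set method for (P) repeats three operations:

1. it computes a direction along which the active constraints stay active;
2. it uses multiplier estimates to decide whether some of them should be relaxed;
3. it searches along the feasible part of the resulting ray.

Wolfe [11] showed that feasible descent can jam: the steps are cut shorter and shorter by the constraints, and the iterates converge to a nonoptimal point. For differentiable $f$, a suitable relaxing rule is enough to prevent this. Byrd and Shultz [1] gave a general rule of this kind. Du and Zhang [2] proved global convergence for the rule of Rosen [10], which compares the most negative multiplier with the projected gradient.

For nondifferentiable $f$, one can avoid the question by using nearly active constraints (Nguyen and Strodiot [6]) or by putting all the constraints into the direction-finding subproblem (Kiwiel [3]). Panier [7] instead combined the bundle method of [5] with a relaxing rule modelled on [1]. Theorem 5.9 of [7] states that a cluster point is stationary, up to a fixed tolerance $l$, if it is *nondegenerate*. This means that none of its multiplier vectors has a zero component. The assumption is motivated there by an illustration in which the signs of the multipliers are ambiguous. No run on which the method fails is exhibited, however, and we know of none in the later literature.

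In this paper, we determine how far the assumption can be weakened.

First, it cannot be dropped. For all parameter values we construct a problem with four variables and three bounds on which the method zigzags to a nonoptimal point, although it keeps every subgradient. Once the starting point and the subgradient selection are fixed, the run is unique. Only one multiplier is negative whenever a constraint is relaxed, so no better choice among the negative multipliers can help. Thresholds such as $1/j$ or $1/\log j$, in place of the geometric ones of [7], fail as well. So does Rosen's rule, which shows that the theorem of Du and Zhang does not carry over to these bundle directions.

Second, most kinds of zero components are harmless. A nonstationary cluster point must have an index whose component is *smallest* in one multiplier vector and *zero* in another. Conversely, every compact convex set with this property and without a nonnegative vector is the multiplier set at the limit of some failing run.

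Sections 2 and 3 contain the notations and the method. The zigzagging example is built in Section 4. The cluster points are characterized in Section 5, and the scope of the results is discussed in Section 6. One computation is deferred to an appendix.

## 2. Definitions and notations

We write $X$ for the feasible set and $F(x)$ for the set of indices active at $x$. For a fixed $l>0$, let

$$\partial_l f(x)=\{g\mid f(z)\ge f(x)+\langle g,z-x\rangle-l\ \ \forall z\in R^n\}.$$

A selection $g(x)\in\partial f(x)$ is part of the data of the problem. The *error* at $x$ of a subgradient $g$ computed at $z$ is

$$p_g(x)=f(x)-f(z)-\langle g,x-z\rangle\ge0.$$

The *multiplier set* of $x\in X$ is the closed convex set

$$\mathcal M(x)=\Big\{M\in R^{F(x)}\ \Big|\ -\sum_{i\in F(x)} M_ia_i\in\partial_l f(x)\Big\}.$$

The point $x$ is *$l$-stationary* if $\mathcal M(x)$ contains a nonnegative vector. In that case $f(x)\le\min_Xf+l$.

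**Definition 2.1.** A convex set of vectors is a *trap* if it contains no nonnegative vector, and contains vectors $M^\circ$ and $M'$ such that, for some index $i$,

$$M^\circ_i=\min_jM^\circ_j,\qquad M'_i=0. \tag{2.1}$$

The multiplier set of a nondegenerate point is not a trap. Neither is a singleton, a subset of $R^1$, or the degenerate set $\{-2\}\times[-1,1]$. The segment joining $(-1,0)$ and $(0,-1)$, which appears in [7, Section 4.2.2], is a trap.

## 3. The active set method

### 3.1. The algorithm

We restate the method of [7]. Its parameters are positive numbers $l,c,\underline d,m_1,m_2,m_3$, with $m_1<m_2$ and $m_2+m_3<1$, and positive thresholds $\alpha_j\to0$. The threshold $\alpha_j$ is in force when $j$ relaxations have been made. The *standard thresholds*, used in [7], are $\alpha_j=\alpha\beta^j$ with $\alpha>0$ and $0<\beta<1$.

The *bundle* consists of the subgradient at the starting point and those returned by all line searches so far. At the current iterate $x$, let $G$ be the set of convex combinations $\sum\lambda_gg$ of the bundle that satisfy the *weight constraint* $\sum\lambda_gp_g(x)\le l$. Then $G\subseteq\partial_lf(x)$.

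The set $F(x)$ is split into a working set $I$ and a set $I'$ of relaxed indices. On arrival at $x$, we have $I=F(x)$ and $I'=\emptyset$. A *stage* proceeds as follows.

*Step 1 (direction).* Solve

$$\min\Big\{\tfrac12\Big|\hat g+\sum_{i\in F(x)}M_ia_i\Big|^2\ \Big|\ \hat g\in G,\ M_i\ge0\ (i\in I')\Big\}. \tag{3.1}$$

Put $d=-\hat g-\sum M_ia_i$ and $v=-|d|^2-Sl$, where $S\ge0$ is the multiplier of the weight constraint.

*Step 2 (relaxing rule).* Let $i$ minimize $M_i$ over $I$. Transfer $i$ to $I'$ and begin a new stage if $M_i<0$ and one of the following holds:

- (a) $|d|$ does not exceed the threshold in force;
- (b) $|d|\le\underline d$, $I'=\emptyset$, and no constraint was added on arrival at $x$.

*Step 3 (line search).* Stop if $d=0$. Otherwise let $t^1$ be the largest feasible step. Let $t^2=c/|\min_IM_i|$ if some $M_i$ is negative, and $t^2=\infty$ if not. Put $\bar t=\min\{t^1,t^2\}$. For $0<t\le\bar t$ and $g^+=g(x+td)$, consider the conditions

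$$f(x+td)\le f(x)+m_1tv, \tag{3.2}$$

$$\langle g^+,d\rangle\ge m_2v. \tag{3.3}$$

The search (see [4]) returns a step of one of two kinds.

- A *move* satisfies (3.2), and either (3.3) or $t=\bar t$. The new iterate is $x+td$.
- A *null step* is not a move, and satisfies (3.3) and $p_{g^+}(x)\le m_3l$. It leaves $x$, $I$ and $I'$ unchanged.

In both cases $g^+$ joins the bundle and a new stage begins.

A move is *blocked* if $t=t^1$. These are exactly the moves that add a constraint. A *run* is any sequence of stages obeying these rules.

### 3.2. Assumptions and elementary properties

As in [7], we consider infinite runs for which $\{x\in X\mid f(x)\le f(x_0)\}$ is compact and the active vectors $a_i$ are linearly independent at each iterate. All our examples satisfy these assumptions.

The optimality conditions of (3.1) give (see [7, Proposition 4.1])

$$\langle a_i,d\rangle=0\ \ (i\in I),\qquad \langle a_i,d\rangle\le0=M_i\langle a_i,d\rangle\ \ (i\in I'), \tag{3.4}$$

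$$\langle g,d\rangle\le v+Sp_g(x)\quad\text{for all } g \text{ in the bundle}. \tag{3.5}$$

Consequently,

$$\langle g,d\rangle\le-|d|^2\qquad\forall g\in G. \tag{3.6}$$

Let $L$ bound $\partial_lf$ on the level set. Each element of the bundle lies in $\partial_lf$ at some iterate, so it has norm at most $L$. Its error is therefore $2L$-Lipschitz on the level set. Also $|d|\le L$. By linear independence the vectors $M$ are bounded, so $t^2$ is bounded away from zero.

**Remark 3.1.** Suppose that a solution of (3.1) without the weight constraint uses only subgradients of zero error. Then it solves (3.1), with $S=0$. If it is unique without the weight constraint, it is unique with it.

## 4. A zigzagging example

### 4.1. An interpolation lemma

We prescribe the iterates and subgradients first and construct the function afterwards. The following lemma is a form of Rockafellar's construction of a convex function from its subgradients [9, Theorem 24.8].

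**Lemma 4.1.** *Let $z_0,z_1,\dots$ be points, $\delta_0,\delta_1,\dots$ numbers, and $B_0,B_1,\dots$ disjoint finite sets of vectors with bounded union. Suppose that, for every $k$,*

$$\langle g,z_{k+1}-z_k\rangle\le\delta_k\quad\forall g\in B_0\cup\dots\cup B_k,\ \text{ with equality for some } g\in B_k, \tag{4.1}$$

$$\inf\{\langle g,z_{k+1}-z_k\rangle\mid g\in B_j,\ j>k\}>\delta_k. \tag{4.2}$$

*Put $h_k=\sum_{r<k}\delta_r$. For $g\in B_j$ let $\ell_g(x)=h_j+\langle g,x-z_j\rangle$, and let $h=\sup_g\ell_g$. Then $h$ is convex and Lipschitz, and:*

- (i) *$h(z_k)=h_k$, $B_k\subseteq\partial h(z_k)$, and $h$ is affine on $[z_k,z_{k+1}]$;*
- (ii) *near $z_k$, $h$ is the maximum of the $\ell_g$ with $g\in B_0\cup\dots\cup B_k$;*
- (iii) *a vector $g\in B_j$, $j\le k$, has zero error at $z_k$ if it gives equality in (4.1) at the steps $j,\dots,k-1$.*

**Proof.** Let $g\in B_j$ and $E_r=\delta_r-\langle g,z_{r+1}-z_r\rangle$. If $j\le k$, then

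$$h_k-\ell_g(z_k)=\sum_{r=j}^{k-1}E_r\ge0.$$

If $j>k$, the same difference equals $-\sum_{r=k}^{j-1}E_r$. By (4.2), this exceeds a positive number depending only on $k$.

The $\ell_g$ have a common Lipschitz constant, so all the claims follow except affinity. For that, take $g\in B_k$ giving equality in (4.1). The minorant $\ell_g$ agrees with $h$ at both ends of the segment, hence on all of it. $\square$

### 4.2. The path

The variables are $x=(\tau,y)\in R\times R^3$, and the constraints are $-y_i\le0$. Indices of the coordinates of $y$, of the unit vectors $e_i$ and of the constraints are read modulo 3. For $i\in I$, the multiplier $M_i$ is the $y_i$-component of $\hat g$.

Take $\theta>0$ and a strictly decreasing positive sequence $s_0,s_1,\dots$. Put $\Delta_k=s_{k-1}-s_k$, and assume that

$$\Delta_k<\theta\Delta_{k-1}\ \ (k\ge2),\qquad \frac{\Delta_k}{\Delta_{k-1}}\to q>0,\qquad \frac{\theta-q}{1+q+\theta q}<q^2. \tag{4.3}$$

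For a large number $A$, define

$$g_k=\big(s_k,\ A(\theta e_k-e_{k+2})\big).$$

With $Z=1+\theta+\theta^2$, put, for $k\ge2$,

$$u_k=\frac{\Delta_{k-1}+(1+\theta)\Delta_k}{Z},\qquad u'_k=\frac{\theta\Delta_{k-1}-\Delta_k}{Z},$$

$$w_k=\Big(-1,\ \frac{u'_ke_{k+1}-u_ke_k}{A}\Big),\qquad\sigma_k=s_{k-1}+u'_k.$$

Both $u_k$ and $u'_k$ are positive. The next lemma is proved in the appendix. In it, $o(1)$ refers to $A\to\infty$ and is uniform in $k$.

**Lemma 4.2.** *Consider (3.1) with the bundle $g_0,\dots,g_k$ and without the weight constraint. For $A$ large enough, independently of $k$, the solution is unique in each of the following cases.*

- (i) *Let $k=1$, $I=\{0\}$, $I'=\emptyset$. The weights are $(\lambda_0,\lambda_1)=(\theta^2,1)/(1+\theta^2)+o(1)$. The $y$-part of $d$ is $A(\lambda_0e_2-\theta\lambda_1e_1)$, and $M_0=A(\theta\lambda_0-\lambda_1)$.*
- (ii) *Let $k\ge2$, $I=\{k+1,k+2\}$, $I'=\emptyset$. Then*
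$$|d|<s_{k-1},\qquad M_{k+1}=-A(1+o(1)),\qquad M_{k+2}=A(\theta+o(1)).$$
- (iii) *Let $k\ge2$, $I=\{k+2\}$, $I'=\{k+1\}$. The vectors with positive weight are $g_k,g_{k-1},g_{k-2}$, and*
$$d=\sigma_kw_k/|w_k|^2,\qquad |d|>s_k,\qquad M_{k+2}=A(\theta-1+o(1)).$$

*In case (ii), only $g_k$ and $g_{k-1}$ have positive weight.*

Let $d_0=-g_0$, let $d_1$ be the direction in (i), and let $d_k$, $k\ge2$, be the direction in (iii). Start from $z_0=(0,r,r,r)$ with $r>0$. Put $z_{k+1}=z_k+t_kd_k$, where $t_k$ is the largest feasible step.

At $z_1$, only constraint $0$ is active. For $k\ge2$, the $y$-part of $z_k$ is $r_ke_k$ with $r_k>0$, and

$$r_{k+1}=\frac{u'_k}{u_k}\,r_k,\qquad t_k=\frac{Ar_k|w_k|^2}{u_k\sigma_k}.$$

Thus $y$ visits the three coordinate axes in turn.

Since $\sigma_k\ge\Delta_k$ and the $w_k$ are bounded, $t_k$ is at most a constant times $r_k/(u_k\Delta_k)$. The ratio of consecutive terms of the latter sequence tends to

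$$\frac{\theta-q}{q^2(1+q+\theta q)}<1.$$

Hence $\sum t_k<\infty$. The directions are bounded, so $z_k$ converges, necessarily to a point of the form $x^*=(\tau^*,0)$.

All the $t_k$ are proportional to $r$. Once $A$ is fixed, we choose $r$ so small that the path has length at most 1 and

$$t_k<\frac{c}{A(1+\theta)}\qquad\forall k. \tag{4.4}$$

**Proposition 4.3.** *For $A$ large, Lemma 4.1 applies with $B_k=\{g_k\}$ and $\delta_k=-t_k|d_k|^2$. Let $f$ be a convex function that agrees with the resulting $h$ near the path, and let $g(z_k)=g_k$. Then the solutions in Lemma 4.2 are the unique solutions of the corresponding problems (3.1) at $z_k$. A line search from $z_k$ along $d_k$ can only return the blocked move to $z_{k+1}$.*

**Proof.** Optimality gives $\langle g_j,d_k\rangle\le-|d_k|^2$ for $j\le k$. Equality holds for the vectors of positive weight, which include $g_k$. This is (4.1).

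We check (4.2) in three cases.

- For $k\ge2$, each $g_j$ with $j>k$ is obtained from one of $g_k,g_{k-1},g_{k-2}$ by lowering its $\tau$-component by at least $\Delta_{k+1}$. The $\tau$-component of $d_k$ is negative, so (4.2) holds.
- For $k=1$, the same argument covers $j\equiv0,1$. For $j\equiv2$ we have $\langle g_j,d_1\rangle\ge\theta A^2-s_0^2>0$.
- For $k=0$ and $j>0$, we have $\langle g_j,g_0\rangle\le s_0s_1+A^2(1+\theta^2)<|g_0|^2$.

By Lemma 4.1(iii), those of $g_k,g_{k-1},g_{k-2}$ that are defined have zero error at $z_k$. Remark 3.1 gives the claim about (3.1), and shows that $v=-|d_k|^2$.

All multipliers are at most $A(1+\theta)$ in modulus, so (4.4) gives $\bar t=t^1=t_k$. Since $f$ is affine on the segment, every subgradient $g^+$ at one of its relative interior points satisfies

$$\langle g^+,d_k\rangle=v<m_2v.$$

No step $t<t_k$ is therefore acceptable. The step $t_k$ satisfies (3.2), so it is a move. $\square$

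It remains to make the level sets compact. Let $K>2l+3$. Suppose that $e$ is a feasible direction at $x^*$ with

$$|e|\le2,\qquad\langle g_k,e\rangle\le-K\quad\forall k. \tag{4.5}$$

Put $\hat x=x^*+(l+1)e$ and

$$f(x)=\max\{h(x),\ h(x^*)-K+|x-\hat x|\}. \tag{4.6}$$

On the path, $h\ge h(x^*)$ and $|x-\hat x|\le2l+3$. Hence $f=h$ near the path. By (4.5), $h(\hat x)\le h(x^*)-K$. Thus $f$ is convex, Lipschitz and coercive, its unique minimizer is $\hat x\in X$, and $f(x^*)=f(\hat x)+K$.

### 4.3. Failure of the method

**Theorem 4.4.** *Fix any parameters with standard thresholds, and any $K>0$. There are a coercive convex Lipschitz function on $R^4$, a subgradient selection and a starting point for which the following hold on $X=R\times R^3_+$.*

- (i) *The run is unique, and it converges to a point $x^*$ with $f(x^*)\ge\min_Xf+K$.*
- (ii) *Whenever a constraint is relaxed, it is the only one with a negative multiplier.*
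- (iii) *The minimizer is unique, and no constraint is active at any $l$-stationary point.*

**Proof.** We may assume that $K>2l+3$. Take

$$s_k=\alpha\beta^{k-1},\qquad \beta<\theta<\min\{1,\beta+\beta^2\}.$$

Then (4.3) holds with $q=\beta$. For $e=(0,1,1,1)$ we have $\langle g_k,e\rangle=-A(1-\theta)$, so (4.5) holds for large $A$. Define $f$ by (4.6), and start at $z_0$.

For large $A$, both $|d_0|$ and $|d_1|$ exceed $\max\{\alpha_0,\underline d\}$. By Proposition 4.3, the method reaches $z_2$ without relaxing anything.

Suppose that it reaches $z_k$, $k\ge2$, with the bundle $g_0,\dots,g_k$ after $k-2$ relaxations. The threshold is $\alpha_{k-2}=s_{k-1}$. By Lemma 4.2(ii), clause (a) applies, and the only negative multiplier is that of constraint $k+1$. This constraint is relaxed, and the threshold becomes $s_k$.

At the next stage, clause (a) fails by Lemma 4.2(iii), and clause (b) fails because $I'\ne\emptyset$. The method moves to $z_{k+1}$. Claims (i) and (ii) follow by induction.

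By (4.6), every $l$-stationary point is within distance $l$ of $\hat x$. The $y$-coordinates of $\hat x$ all equal $l+1$, which proves (iii). $\square$

By (ii), the run is unchanged if Step 2 chooses among the negative multipliers in any other way, whether at random, by using the history, or by taking all of them. By (iii), nondegeneracy at all the approximate solutions of (P) cannot replace nondegeneracy at the cluster point.

### 4.4. Other thresholds and Rosen's rule

The failure does not come from the speed at which the standard thresholds decrease.

**Theorem 4.5.** *Let the thresholds be strictly decreasing, with*

$$\frac{\alpha_{j+1}-\alpha_{j+2}}{\alpha_j-\alpha_{j+1}}\to1.$$

*For any values of the other parameters and any $K>0$, conclusion (i) of Theorem 4.4 holds for some coercive convex Lipschitz function, selection and starting point on $R\times R^4_+$.*

**Proof.** Assume that $K>2l+3$. Take $s_0=2\alpha_0$ and $s_k=\alpha_{k-1}$ for $k\ge1$. Choose $\theta$ larger than every ratio $\Delta_k/\Delta_{k-1}$. Then (4.3) holds with $q=1$.

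Add a variable $\eta\ge0$, starting at zero. Subtract $A\eta/2$ from $h$, and extend each $g_k$ by the component $-A/2$. While the new constraint belongs to $I$, its multiplier is $-A/2$, and the directions and steps are unaffected. For large $A$, (4.5) holds with $e$ the unit vector of $\eta$. Define $f$ by (4.6).

In case (ii) of Lemma 4.2 we have $M_{k+1}<-A/2$, so constraint $k+1$ is still the one selected. The induction in the proof of Theorem 4.4 applies unchanged. $\square$

This covers $\alpha_j=(j+1)^{-p}$ for every $p>0$, and $\alpha_j=1/\log(j+2)$.

By *Rosen's rule* we mean Step 2 with (a) and (b) replaced by the test $|d|\le\kappa|M_i|$, where $\kappa>0$ is a constant.

**Theorem 4.6.** *For every $\kappa>0$ and $K>0$, and any values of the other parameters, conclusion (i) of Theorem 4.4 holds under Rosen's rule for some coercive convex Lipschitz function, selection and starting point on $R\times R_+^3$. This remains true if the line search minimizes $f$ exactly over the feasible part of the ray.*

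**Proof.** Assume that $K>2l+3$. Take $s_k=K+1/(k+1)$, $\theta=2$ and $e=(-1,0,0,0)$. Then (4.3) holds with $q=1$, and (4.5) holds.

Let $A$ be large. In cases (i) and (iii) of Lemma 4.2, the multiplier of the working set is positive, so nothing is relaxed. In case (ii), $|d|<s_0\le\kappa|M_{k+1}|$, so constraint $k+1$ is relaxed. The method therefore follows the path.

Since $f$ decreases strictly along each segment of the path, an exact line search returns the same points. $\square$

## 5. Study of the cluster points

In Sections 5.1 and 5.2, we consider the method of Section 3 with any positive thresholds tending to zero. We fix a cluster point $x^*$ that is not $l$-stationary.

A sequence of distinct stages, in chronological order, *tends to $x^*$* if their iterates do. It is *vanishing* if, in addition, $d\to0$. Near $x^*$ we have $F(x)\subseteq F(x^*)$, and we extend $M$ to $F(x^*)$ by zeros.

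### 5.1. Preliminary lemmas

The first two lemmas adapt Propositions 4.4, 4.6, 5.2 and 5.3 of [7], which rest on ideas from [1] and [5]. We prove them in the form needed here.

**Lemma 5.1.**

- (i) *Along a vanishing sequence, every cluster point of the vectors $M$ belongs to $\mathcal M(x^*)$. Moreover, $\min_IM_i$ is eventually below a negative constant.*
- (ii) *If $g\in G$ at a stage with iterate $x$, and $G'$ belongs to a later stage with iterate $x'$, then $\operatorname{dist}(g,G')\le4L^2|x-x'|/l$.*

**Proof.** The graph of $\partial_lf$ is closed, which gives the first claim in (i). The second follows because the vectors $M$ are bounded and nonnegative outside $I$, while $\mathcal M(x^*)$ contains no nonnegative vector.

For (ii), the combination defining $g$ has mean error at most $l+2L|x-x'|$ at $x'$. Mix it with $g(x')$, giving the latter the weight

$$\frac{2L|x-x'|}{l+2L|x-x'|}.$$

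The result lies in $G'$ and is within the stated distance of $g$. $\square$

**Lemma 5.2.** *Consider a sequence of stages that tends to $x^*$, each ending with a line search.*

- (i) *The iterates after these line searches also tend to $x^*$.*
- (ii) *If none of the searches returns a blocked move, the sequence is vanishing.*

**Proof.** (i) Null steps leave the iterate unchanged. For moves, (3.2) and the convergence of the function values give $t|d|^2\to0$. Hence $t|d|\to0$ along any subsequence on which $|d|$ is bounded away from zero. Along a vanishing subsequence, the bound $t^2$ on the step is bounded above by Lemma 5.1(i), so again $t|d|\to0$.

(ii) Suppose that $|d|\ge\delta>0$ on a subsequence. Its moves have $t\to0$, so eventually $t<\bar t$. All its late searches therefore satisfy (3.3). Each returned subgradient has error at most $m_3l$ at the iterate following the search.

Put $\varepsilon=(1-m_2-m_3)/2$. Take two late stages of the subsequence, returning $g$ and then $g'$, and mark the quantities of the second by primes. By (i), $p_g(x')\le(m_3+\varepsilon)l$. Since $S'l\le-v'$, relations (3.5) and (3.3) give

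$$\langle g,d'\rangle\le(1-m_3-\varepsilon)v',\qquad\langle g',d'\rangle\ge m_2v'.$$

Thus $\langle g'-g,d'\rangle\ge\varepsilon|d'|^2$, and so $|g'-g|\ge\varepsilon\delta$. This cannot hold for all pairs in an infinite bounded sequence. $\square$

**Lemma 5.3.** *There is a vanishing sequence of stages at each of which $I'=\emptyset$ and a constraint is relaxed.*

**Proof.** Suppose first that the run has finitely many moves. It then ends with infinitely many null steps at $x^*$, with a constant threshold and no further relaxation. By Lemma 5.2(ii), $d\to0$. By Lemma 5.1(i), clause (a) then forces a relaxation, a contradiction. Hence there are infinitely many moves, and two cases arise.

*Case 1: some sequence of unblocked moves tends to $x^*$.* This sequence is vanishing. By (3.4), every constraint with $M_i\ne0$ is still active after the move. The first stage at the new iterate, with set $G'$ and direction $d'$, therefore satisfies

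$$|d'|\le|d|+\operatorname{dist}(\hat g,G').$$

By Lemmas 5.1(ii) and 5.2(i), these first stages form a vanishing sequence. No constraint was added on arrival, so clause (b) and Lemma 5.1(i) eventually force a relaxation at each of them.

*Case 2: all late moves from some neighbourhood of $x^*$ are blocked.* By Lemma 5.2(i), there are strings of $m+2$ consecutive distinct iterates, arbitrarily late and arbitrarily close to $x^*$. The last $m+1$ iterates of such a string are reached and left by blocked moves. A relaxation occurs at one of them, since otherwise the active set would grow strictly $m+1$ times.

The first relaxation at that iterate has $I'=\emptyset$ and must be due to clause (a). There are infinitely many relaxations, so the threshold tends to zero. These stages therefore give a vanishing sequence. $\square$

### 5.2. Convergence result

**Theorem 5.4.** *Under the assumptions of Section 3.2, and for any positive thresholds tending to zero, every cluster point $x^*$ either is $l$-stationary or has a trap as its multiplier set.*

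**Proof.** Let $x^*$ not be $l$-stationary, and take the sequence of Lemma 5.3. We may assume that its working set $I_0$ and its relaxed index $i$ are constant, and that

$$M\to M^\circ\in\mathcal M(x^*),\qquad\hat g\to g^*=-\sum_{j\in I_0}M^\circ_ja_j.$$

Then $M^\circ_i=\min_jM^\circ_j<0$. Suppose that $\mathcal M(x^*)$ is not a trap. By convexity, the $i$th component of each of its elements is negative.

A stage with $i\notin I$ has $M_i\ge0$. By Lemma 5.1(i), such stages contain no vanishing sequence. Using also Lemma 5.2(ii), we obtain $\delta>0$ and a neighbourhood $U$ of $x^*$ with the following property:

> (∗) Every late stage in $U$ with $i\notin I$ has $|d|\ge\delta$, and its line search, if it has one, returns a blocked move.

The threshold is eventually smaller than $\delta$.

Follow the run for $m+1$ stages after a late member of our sequence. We claim that each of these stages has $I\supseteq I_0\setminus\{i\}$ and $i\notin I$, relaxes nothing, and ends with a blocked move along which $\langle a_i,d\rangle<0$. We argue by induction. By Lemma 5.2(i), the iterates concerned tend to $x^*$ along the sequence.

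The first stage has $I=I_0\setminus\{i\}$. Consider any of the stages, and assume that $I\supseteq I_0\setminus\{i\}$ and $i\notin I$. Clause (a) fails by (∗). Clause (b) fails at the first stage because $I'=\{i\}$, and at the others because the preceding move was blocked. By (∗), the stage ends with a blocked move.

Lemma 5.1(ii) gives $\operatorname{dist}(g^*,G)\to0$. By (3.4) and (3.6), for late members of the sequence,

$$-M^\circ_i\langle a_i,d\rangle=\langle g^*,d\rangle\le-|d|^2+|d|\operatorname{dist}(g^*,G)<0.$$

Thus $\langle a_i,d\rangle<0$, and $i$ is inactive at the next iterate. The working set there strictly contains the present one. This proves the claim.

The working set has now grown strictly $m+1$ times, which is impossible. $\square$

This contains Theorem 5.9 of [7]. It also shows that a cluster point is $l$-stationary whenever at most one constraint is active there, or its multiplier set is a singleton.

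### 5.3. Every compact trap occurs

**Theorem 5.5.** *Fix any parameters with standard thresholds, any $K>0$, and any compact trap $\mathcal T\subset R^{m^*}$. There are a convex Lipschitz function on $R^{2+m^*}$, a box $X$, a subgradient selection and a run converging to a point $x^*$ with*

$$\mathcal M(x^*)=\mathcal T,\qquad f(x^*)\ge\min_Xf+K.$$

**Proof.** Let $M^\circ$, $M'$ and $i$ be as in (2.1). The variables are $(\xi,y)\in R^2\times R^{m^*}$, and the constraints include $-y\le0$. The iterates will all have $y=0$. At each of them after the first, constraint $i$ is relaxed, and a null step then cancels the effect of the relaxation.

(a) *The subgradients.* Choose $\gamma\in(\beta,1)$, and put

$$s_1=2\max\{\alpha,\underline d\},\qquad s_{k+1}=\gamma\alpha_{k-1}\quad(k\ge1).$$

Then $s_{k+1}\le\omega s_k$, where $\omega=\max\{\beta,1/2\}$. With $\nu=1/(1-\omega)$ and $A$ large, define, for $k\ge1$,

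$$\zeta_0=(0,A),\quad\zeta_k=(\nu s_k,(1-\nu)A),\quad n_k=\frac{(A,s_k)}{\sqrt{A^2+s_k^2}},\quad\pi_k=\langle\zeta_0,n_k\rangle.$$

For $j\ge1$,

$$\langle\zeta_j,n_k\rangle=\pi_k(1-\nu+\nu s_j/s_k). \tag{5.1}$$

This is greater than $\pi_k$ for $j<k$, equal to $\pi_k$ for $j=k$, and nonpositive for $j>k$. The point $\pi_kn_k$ is the foot of the perpendicular from the origin to the segment joining $\zeta_0$ and $(s_k,0)$. It therefore belongs to $[\zeta_0,\zeta_k]$.

As $A\to\infty$, we have $\pi_k/s_k\to1$ and $n_k\to(1,0)$, uniformly in $k$. We can thus fix $A$ so that, for all $j,k\ge1$,

$$A>\pi_1>\max\{\alpha,\underline d\},\qquad\alpha_k<\pi_{k+1}<\gamma\alpha_{k-1},\qquad\langle n_j,n_k\rangle>\gamma. \tag{5.2}$$

Put $P_k=(\zeta_k,M')$ for $k\ge0$, and $C_k=(\alpha_{k-1}n_k,M^\circ)$ for $k\ge1$. Let

$$B_0=\{P_0,P_1\},\qquad B_k=\{C_k,P_{k+1}\}\quad(k\ge1).$$

Write $g_\xi$ for the $\xi$-part of $g$. By (5.1) and (5.2), for every $k\ge0$,

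$$\langle g_\xi,n_{k+1}\rangle\ge\pi_{k+1}\qquad(g\in B_0\cup\dots\cup B_k), \tag{5.3}$$

$$\langle g_\xi,n_{k+1}\rangle\le\alpha_k<\pi_{k+1}\qquad(g\in B_j,\ j>k). \tag{5.4}$$

Equality holds in (5.3) exactly for $P_0$ and $P_{k+1}$.

(b) *The problem.* The vector $M'$ has a negative component. Put $T=c/|\min_jM'_j|$, $z_0=0$, and

$$z_{k+1}=z_k-T(\pi_{k+1}n_{k+1},0).$$

Since $\sum\pi_k<\infty$, these points converge to some $x^*=(\xi^*,0)$. By (5.3) and (5.4), Lemma 4.1 applies with $\delta_k=-T\pi_{k+1}^2$. It gives a function $h$ for which $P_0$, $P_k$, $P_{k+1}$ and, if $k\ge1$, $C_k$ have zero error at $z_k$.

Let $\sigma$ be the support function of $\mathcal T$, and put

$$f(\xi,y)=\max\{h(\xi,y),\ h(x^*)-l+\sigma(y)\},\qquad X=[-\rho,\rho]^2\times[0,\rho]^{m^*}.$$

Take $\rho$ so large that only the constraints $-y\le0$ are active on the closure of the path. Near the path, $f=h$. Select $g(z_0)=P_0$ and $g(z_k)=C_k$ for $k\ge1$.

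The second term of $f$ shows that $\mathcal T\subseteq\mathcal M(x^*)$. On the other hand, since $M^\circ,M'\in\mathcal T$,

$$f(\xi^*,y)\le f(x^*)+\sigma(y)\qquad\forall y\in R^{m^*}. \tag{5.5}$$

Any $N\in\mathcal M(x^*)$ thus satisfies $\langle N,y\rangle-l\le\sigma(y)$ for all $y$. By homogeneity, $N\in\mathcal T$. Hence $\mathcal M(x^*)=\mathcal T$.

Strict separation of $\mathcal T$ from the nonnegative orthant gives $y\ge0$ with $\sigma(y)<0$. By (5.5), the optimality gap of $x^*$ is at least $K$ when $\rho$ is large.

(c) *The run.* Every solution of (3.1) used below involves only subgradients of zero error, so Remark 3.1 applies.

At $z_0$, the first direction is $d=-(\zeta_0,0)$. Nothing is relaxed, by (5.2), and $\langle P_1,d\rangle>0$.

Now suppose that $z_k$, $k\ge1$, is reached after $k-1$ relaxations, with the bundle $B_0\cup\dots\cup B_{k-1}\cup\{C_k\}$. By (5.3), all the earlier vectors satisfy

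$$\langle g_\xi,n_k\rangle\ge\pi_k>\alpha_{k-1}.$$

The solution of (3.1) therefore uses $C_k$ alone. It has $|d|=\alpha_{k-1}$ and $M=M^\circ$, so clause (a) applies. We relax $i$, breaking any tie among the smallest components of $M^\circ$ in its favour.

At the next stage, the free coordinates are $\xi$ and $y_i$. Consider a feasible vector $\hat g+\sum M_ja_j$ of (3.1) with total weight $\mu$ on the vectors $C_j$. Its component along $n_k$ is at least $\mu\alpha_{k-1}+(1-\mu)\pi_k$. Its $y_i$-component is at most $\mu M_i^\circ\le0$. Both bounds are attained, with all other components zero, by a combination of $C_k$, $P_0$ and $P_k$. Hence, for some $\mu\in[0,1]$,

$$d=-(\chi n_k,\ \mu M^\circ_ie_i)\quad\text{with }\chi\ge\alpha_{k-1}>\alpha_k.$$

Nothing further is relaxed. By (5.1) and $M'_i=0$, we have $\langle P_{k+1},d\rangle\ge0$.

Thus, for every $k\ge0$, a line search starts from $z_k$ with $\langle P_{k+1},d\rangle\ge0$. All other vectors of $B_0\cup\dots\cup B_k$ are in the bundle and satisfy $\langle g,d\rangle<0$. By Lemma 4.1(ii), for small $t>0$, the function $f$ is differentiable at $z_k+td$ with gradient $P_{k+1}$, and $f(z_k+td)\ge f(z_k)$. Such a $t$ is a null step, and we take it.

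The bundle is now $B_0\cup\dots\cup B_k$. By (5.3) and $M'_i=0$, the new solution is

$$d=-(\pi_{k+1}n_{k+1},0),\qquad M=M'.$$

Clause (a) fails by (5.2). Clause (b) fails because $I'\neq\emptyset$ if $k\ge1$, and because $\pi_1>\underline d$ if $k=0$. Finally, $\bar t=t^2=T$, and this step satisfies (3.2). The method moves to $z_{k+1}$, which completes the induction. $\square$

Theorems 5.4 and 5.5 together give the characterization.

**Corollary 5.6.** *Fix any parameters with standard thresholds. A compact convex set is the multiplier set of a cluster point that is not $l$-stationary, for some problem and some run satisfying the assumptions of Section 3.2, if and only if it is a trap.*

A hypothesis on the multiplier set alone that guarantees $l$-stationarity for all runs must therefore exclude every compact trap. By Theorem 5.4, excluding traps is sufficient. The multiplier set is compact whenever the active vectors at $x^*$ are linearly independent, so for such points this is the weakest hypothesis of its kind.

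## 6. Scope of the examples

The two constructions exhibit different failures. In Section 4, the active set never settles, and each of the three constraints is relaxed infinitely often. In Section 5.3, the active set never changes, but it is the wrong one. Observing that the active set has stabilized is thus no evidence of convergence to a solution.

Both constructions use infinitely many affine pieces and depend on the parameters. In Section 4, the iterates lie at kinks, and the subgradient selection is part of the example. Theorem 5.5 exhibits one admissible run and does not assert that all runs fail. We make no claim that either failure persists under perturbations of the data or of the starting point.

## Appendix

**Proof of Lemma 4.2.** Without the weight constraint, (3.1) is a projection problem. A feasible solution is optimal if and only if it satisfies (3.4) and $\langle g_j,d\rangle\le-|d|^2$ for all $j\le k$. The direction is unique, and only vectors giving equality can have positive weight. In each case below, the projections of these vectors on the free coordinates are affinely independent. The weights and multipliers are then unique too.

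(i) The weights minimize

$$(\lambda_0s_0+\lambda_1s_1)^2+A^2(\lambda_0^2+\theta^2\lambda_1^2)$$

over the simplex. Dividing by $A^2$ gives their limit. The formulas for $d$ and $M_0$ follow from the definitions of $g_0$ and $g_1$.

(ii) In the coordinates $(\tau,y_k)$, the vectors $g_k,g_{k-1},g_{k-2}$ project to

$$(s_k,A\theta),\qquad(s_{k-1},0),\qquad(s_{k-2},-A).$$

Their scalar products with $b=(1,\Delta_k/(A\theta))$ are

$$s_{k-1},\qquad s_{k-1},\qquad s_{k-1}+\Delta_{k-1}-\Delta_k/\theta.$$

The last exceeds $s_{k-1}$ by (4.3). Each older vector differs from one of the three by a larger first component, so its product also exceeds $s_{k-1}$.

The point $s_{k-1}b/|b|^2$ is the combination of the first two projections with weights $\lambda$ and $1-\lambda$, where

$$\lambda=\frac{s_{k-1}\Delta_k}{A^2\theta^2+\Delta_k^2}.$$

This number is positive and is $O(A^{-2})$ uniformly in $k$. The point is therefore optimal, and $|d|=s_{k-1}/|b|<s_{k-1}$. The remaining components of $\hat g$ give

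$$M_{k+1}=-A(1-\lambda),\qquad M_{k+2}=A\big(\theta(1-\lambda)-\lambda\big).$$

(iii) In the coordinates $(\tau,y_k,y_{k+1})$, the three vectors project to

$$(s_k,A\theta,0),\qquad(s_{k-1},0,-A),\qquad(s_{k-2},-A,A\theta).$$

The identities

$$\theta u_k-u'_k=\Delta_k,\qquad u_k+(1+\theta)u'_k=\Delta_{k-1}$$

show that each has scalar product $-\sigma_k$ with $w_k$. Older vectors have strictly smaller products.

The point of the plane through the three projections that is nearest to the origin is $-\sigma_kw_k/|w_k|^2$. Its $y$-part is $O(1/A)$, uniformly in $k$. The $y$-parts of the three projections form the triangle with vertices $A(\theta,0)$, $A(0,-1)$ and $A(-1,\theta)$. In this triangle the origin has barycentric coordinates $(1,\theta^2,\theta)/Z$. The nearest point therefore has weights

$$(\lambda_k,\lambda_{k-1},\lambda_{k-2})=(1,\theta^2,\theta)/Z+O(A^{-2}),$$

which are positive for large $A$.

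The direction $d=\sigma_kw_k/|w_k|^2$ has a positive $y_{k+1}$-component, so (3.4) holds with $M_{k+1}=0$ and forces this value. Hence $d$ is optimal. The $\tau$-component of $-d$ is a convex combination of $s_k,s_{k-1},s_{k-2}$ with positive weights, so $|d|>s_k$. Finally,

$$M_{k+2}=A(\theta\lambda_{k-1}-\lambda_k)=A\Big(\frac{\theta^3-1}{Z}+o(1)\Big)=A(\theta-1+o(1)).\qquad\square$$
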